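# The easiest instances of the additive multislope ski-rental problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the additive multislope ski-rental problem with rental rates $r_0>\dots>r_k$, Hu and Xu gave a randomized algorithm with competitive ratio $\frac{e}{e-1+a}$, where $a=r_k/r_0$. We determine how far below this value the optimal ratio of an instance can lie. Consider instances with a given $a$, any number of slopes, and break-even times within a factor $\Lambda$ of one another. The infimum of their optimal ratios is the unique solution of $c=\frac{E}{E-1+a}$, where $E=E(\ln c,\Lambda)$ comes from a scalar delay equation and equals $e$ when $\Lambda=1$. Every instance with a pure buy option ($a=0$) has optimal ratio greater than $e^{1/e}\approx1.4447$, and this constant is best possible. With a pure buy option and at most $k+1$ slopes, the infimum is $e^{1/e}+\Theta(1/k)$ for randomized algorithms and $e^{1/e}+\Theta(k^{-2/3})$ for deterministic ones. In particular, the lower bound $\frac e{e-1}$ stated by Fujiwara, Kitano and Fujito for deterministic algorithms on every such instance fails when switching times are unrestricted.

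**Mathematics Subject Classification.** 68W27, 91A80.

**Keywords and phrases.** Online algorithms, ski rental, competitive ratio, delay differential equations.

## 1. Introduction

In the ski-rental problem, a player needs a resource for an unknown time and must decide when to stop renting and buy. In continuous time the optimal competitive ratio is $2$ for deterministic algorithms and $\frac e{e-1}\approx1.582$ for randomized ones [8, 9]. The multislope problem offers $k+1$ options, each with a buying cost $b_i$ and a rental rate $r_i$. In its additive version, an upgrade costs the difference of the buying costs.

Write $a=r_k/r_0$. For two slopes, Lotker, Patt-Shamir and Rawitz [10] found the optimal randomized ratio $\frac e{e-1+a}$. For general additive instances they proved the bound $\frac{e-a}{e-1}$ and gave a numerical procedure that approximates the optimal ratio of a given instance [11]. Hu and Xu [7] improved the bound to $\frac e{e-1+a}$. Optimal deterministic strategies can also be approximated numerically [1]. Over non-additive instances, the worst-case ratio is $e$ with randomization [2, 11] and $4$ without it [12].

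The algorithm of Hu and Xu pays *exactly* $\frac e{e-1+a}$ times the offline cost, on every instance and at every stopping time. An algorithm that equalizes in this way is often optimal, and this one is optimal for two slopes. In this paper we ask how far from optimal it can be with more slopes. We answer the question exactly in terms of $a$ and the *spread* $\Lambda$, the ratio of the last break-even time to the first. The sharp lower bound has the same form as their upper bound, with $e$ replaced by a number $E\in[e,\,e+\ln\Lambda]$ (Theorem 3.1). For $a=0$ and large $\Lambda$ it equals
$$e^{1/e}\Big(1+\frac{\pi^2}{2e\ln^2\Lambda}+O(\ln^{-3}\Lambda)\Big)$$
(Theorem 4.1). We also find its limit when $a$ is a negative power of $\Lambda$ (Theorem 4.2), and, for $a=0$, the order of convergence to $e^{1/e}$ in the number of slopes (Theorem 4.3).

The closest earlier work is that of Fujiwara, Kitano and Fujito [5], who asked for the easiest instance for deterministic algorithms when $a=0$. They state that the infimum for $k+1$ slopes is $(k+1)^k/((k+1)^k-k^k)$, and hence that no instance admits a ratio below $\frac e{e-1}$. Their instances include the additive ones (see [12, Sect. 2.1]). With unrestricted switching times, as in [7, 11], both statements fail, and Example 3.4 beats the formula with four slopes. We have not examined their proof, which may apply to a narrower class of strategies.

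We borrow several ideas. The decomposition into two-slope problems, and the use of algorithms that buy slopes in order while spending their whole budget, come from [11]. Our lower bounds use Yao's averaging argument [13]. The threshold $\ell=1/e$ for oscillation of $z'(y)=-z(y-\ell)$ is classical [6], and corrections of the form $\pi^2/\ln^2\Lambda$ are familiar from fronts with a cutoff [3]. A different delay equation arises in risk-sensitive ski rental [4]. Meng [12] balances an oscillation loss against a grid loss for the hardest non-additive instances, as we do in the upper bounds of Theorem 4.3.

## 2. Problem statement and preliminaries

An instance $I$ has $k+1\ge2$ slopes with $0=b_0<\dots<b_k$ and $r_0>\dots>r_k\ge0$. Put
$$w_i=r_{i-1}-r_i,\qquad s_i=(b_i-b_{i-1})/w_i .$$
Every slope is assumed to be optimal at some time, that is, $s_1\le\dots\le s_k$. The spread of $I$ is $s_k/s_1$. Unless stated otherwise, we choose units with $r_0=s_1=1$. Then $r_k=a$ and $\sum_i w_i=1-a$.

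A deterministic algorithm is a sequence $0\le T_1\le\dots\le T_k\le\infty$. At time $T_i$ it moves to slope $i$ and pays $w_is_i$. A randomized algorithm is a random sequence of this kind, and its profile in the sense of [7, 11] is given by $\sum_{j\ge i}p_j(t)=\Pr[T_i\le t]$. Let $h(s,T;t)=\min(t,T)+s\,\mathbf 1[T\le t]$. If the game stops at time $t$, the offline cost and the expected online cost are
$$f(t)=at+\sum_iw_i\min(t,s_i),\qquad C(t)=at+\sum_iw_i\,\mathbb E\,h(s_i,T_i;t).\tag{2.1}$$
The competitive ratio is $\sup_{t>0}C(t)/f(t)$. Its infimum over randomized algorithms is denoted by $R(I)$, and over deterministic algorithms by $R^{\det}(I)$.

Let $S$ be continuous and nonincreasing on $(0,\infty)$, integrable near $0$, with $S(\infty)=0$. Put $G(t)=\int_0^tS$. Tonelli's theorem gives
$$\int_0^\infty\min(t,s)\,(-dS(t))=G(s),\qquad \int_0^\infty h(s,T;t)\,(-dS(t))=G(T)+sS(T).\tag{2.2}$$
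The measure $-dS$ may have infinite mass. For $G(t)=t^{1-\beta}$ with $0<\beta<1$, we get
$$G(T)+sS(T)=G(s)\,\psi_\beta(T/s),\qquad \psi_\beta(\theta)=\theta^{1-\beta}+(1-\beta)\theta^{-\beta}.\tag{2.3}$$
Since $\psi_\beta'(\theta)=(1-\beta)\theta^{-\beta-1}(\theta-\beta)$, the unique minimum of $\psi_\beta$ is $\psi_\beta(\beta)=\beta^{-\beta}$. This value is largest at $\beta=1/e$, where it equals $e^{1/e}$.

It will be convenient to allow a continuum of slopes. A *scheme* with parameters $a,\Lambda$ is a pair of nondecreasing functions
$$s:(0,1-a)\to[1,\Lambda],\qquad T:(0,1-a)\to[0,\Lambda]\cup\{\infty\}.$$
Its costs are
$$f(t)=at+\int_0^{1-a}\min(t,s(q))\,dq,\qquad C(t)=at+\int_0^{1-a}h(s(q),T(q);t)\,dq .$$
Note that $\min(t,1)\le f(t)\le t$.

**Lemma 2.1.** *Suppose that a scheme satisfies $C\le cf$, and let $0<\eta\le\frac12$. There are instances $I_1,I_2$ with $r_k/r_0=a$, spread at most $\Lambda$, and $O(\eta^{-1}\ln(\Lambda/\eta))$ slopes, such that*
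$$R^{\det}(I_1)\le c(1+2\eta),\qquad R(I_2)\le c(1+3\eta^2).$$
*The implied constant is absolute.*

*Proof.* (i) Round $s$ up to a power of $1+\eta$ and cap it at $\Lambda$. Round each finite $T$ up to a number $\eta(1+\eta)^j$ with $j\ge0$ an integer. The rounded pair is constant on each of $O(\eta^{-1}\ln(\Lambda/\eta))$ intervals. Taking the positive lengths of these intervals as the $w_i$ gives $I_1$ and a deterministic algorithm for it.

The offline cost has not decreased. Each term $h$ is multiplied by at most $1+\eta$, apart from an additional $\min(t,1)\le f(t)$ when $T<\eta$. As $s\ge1$, the set $\{T<\eta\}$ has measure at most $C(\eta)\le c\eta$. The new online cost is thus at most $c(1+2\eta)f$.

(ii) Put $q_0=\eta^2(1-a)/\Lambda$ and reset $s$ to $1$ on $(0,q_0]$. This does not increase $C$, and it lowers $f$ by at most $q_0\min(t,\Lambda)\le\eta^2f(t)$.

Let $B(q)=\int_0^qs$. On $[q_0,1-a]$, the function $B$ varies by a factor of at most $\Lambda^2/\eta^2$. Cut this range into $O(\eta^{-1}\ln(\Lambda/\eta))$ intervals, inside each of which both $s$ and $B$ vary by a factor of at most $1+\eta$. Replace $s$ by its mean $\tilde s$ on each interval. By Jensen's inequality this does not decrease $f$. For $q$ in an interval with left end $q_1$,
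$$\int_0^q\tilde s-B(q)=\int_{q_1}^q(\tilde s-s)\le\eta\,(B(q)-B(q_1))\le\eta^2B(q).$$
The set bought by any given time is an initial interval. So buying costs grow by a factor of at most $1+\eta^2$, while rental costs are unchanged.

These intervals, together with $(0,q_0]$, define $I_2$. The algorithm takes $T_i=T(U_i)$, with $U_i$ uniform on the $i$th interval. Its ratio is at most $c(1+\eta^2)/(1-\eta^2)\le c(1+3\eta^2)$. $\square$

## 3. The easiest instances and their competitive ratio

For $\ell\ge0$ and $\Lambda\ge1$, let $z$ be the continuous function defined by
$$z(y)=1-y\quad(y\le0),\qquad z'(y)=-\min\{1,\max\{1/\Lambda,\ z(y-\ell)\}\}\quad(y>0).\tag{3.1}$$
The differential equation then holds for all real $y$. The function $z$ is strictly decreasing and has a unique zero $Y\in[1,\Lambda]$. Define
$$E(\ell,\Lambda)=\int_{-\infty}^Ye^yz(y)\,dy .$$
For $\ell>0$, the function $z$ is piecewise polynomial, so $E$ is obtained by finitely many elementary integrations.

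**Theorem 3.1.** *Let $0\le a<1$ and $\Lambda\ge1$. The equation*
$$c=\frac{E(\ln c,\Lambda)}{E(\ln c,\Lambda)-1+a}\tag{3.2}$$
*has a unique solution $c(a,\Lambda)\ge1$. Every additive instance with $r_k/r_0=a$ and spread at most $\Lambda$ satisfies*
$$c(a,\Lambda)\le R(I)\le\frac e{e-1+a}.$$
*Over these instances, with any number of slopes,*
$$\inf_IR(I)=\inf_IR^{\det}(I)=c(a,\Lambda),$$
*and $R(I)$ takes every value in $\big(c(a,\Lambda),\frac e{e-1+a}\big]$.*

*Proof.* We first show that (3.2) has a solution. The right side of the differential equation in (3.1) is $1$-Lipschitz in $z(y-\ell)$, and $|z'|\le1$. By Gronwall's inequality, $z$ depends continuously on $\ell$, uniformly on $(-\infty,\Lambda]$. Hence $E$ is continuous in $\ell$. Also $z(y)\ge1-y$, so $E\ge e$. The right side of (3.2) therefore lies in $(1,\frac e{e-1+a}]$, and a solution exists in this interval.

Fix any solution $c$, and write $\ell=\ln c$ and $E=E(\ell,\Lambda)$. We prove that $c$ equals both infima, which also proves uniqueness.

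Put $\tau(x)=\Lambda z(Y-x)$ for $x\ge0$. Then
$$\tau(0)=0,\qquad\tau(Y)=\Lambda,\qquad\tau'(x)=\min\{\Lambda,\max\{1,\tau(x+\ell)\}\}.\tag{3.3}$$
Thus $\tau$ is increasing and convex. Define $\xi$ by $\tau(\xi)=1$, so that $\xi\le\min(1,Y)$.

(i) *The lower bound.* Let the stopping time have the survival function $S$ given by $S(\tau(x))=e^{-x}$. Its mean is
$$G(\infty)=\int_0^\infty e^{-x}\tau(x)\,dx=\Lambda e^{-Y}E .$$
Since $\tau'=\Lambda$ on $[Y,\infty)$, we also have $G(\Lambda)=\Lambda e^{-Y}(E-1)$. Define
$$F(s,T)=G(T)+sS(T)-cG(s),\qquad N(x)=F(\tau'(x),\tau(x)).$$
The function $N$ is continuous, and outside at most two points
$$N'(x)=\tau''(x)\big(e^{-x}-cS(\tau'(x))\big).$$
Where $\tau''(x)\ne0$, we have $\tau'(x)=\tau(x+\ell)$, and hence $cS(\tau'(x))=e^{-x}$. So $N$ is a constant $K$. Letting $x\to\infty$ and using (3.2), we find
$$K=G(\infty)-cG(\Lambda)=ca\Lambda e^{-Y}\ge0.\tag{3.4}$$

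Suppose that $\tau(\ell)\ge1$. Then $\sigma=\tau'(0)\le\tau(\ell)$, so $S>1/c$ on $[0,\sigma)$. This gives $K=N(0)=\sigma-cG(\sigma)<0$, contrary to (3.4). Therefore
$$\xi>\ell,\qquad\tau'(0)=1,\qquad K=1-cG(1).\tag{3.5}$$
In particular, $\tau'$ takes every value in $[1,\Lambda]$.

For fixed $s\in[1,\Lambda]$, the derivative of $F(s,\tau(x))$ in $x$ is $e^{-x}(\tau'(x)-s)$. The minimum is thus attained where $\tau'(x)=s$, and it equals $K$. Hence $F(s,T)\ge K$ for all $s\in[1,\Lambda]$ and $T\in[0,\infty]$. By (2.1) and (2.2), every algorithm on every instance under consideration satisfies
$$\int_0^\infty(C-cf)\,(-dS)\ge(1-a)K-a(c-1)G(\infty)=a\Lambda e^{-Y}\big(c(1-a)-(c-1)E\big)=0,$$
where the last equality is (3.2). As $\int f\,(-dS)$ is finite and positive, $R(I)\ge c$.

(ii) *A scheme with $C=cf$.* Define a continuous function $u$ on $[0,Y]$ by
$$u(0)=1,\qquad u'=u-cv,\qquad v(x)=\begin{cases}1,&0\le x<\xi,\\ u(x-\ell),&\xi\le x\le Y.\end{cases}$$
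It will be the rental rate paid at time $\tau(x)$. We claim that $u$ decreases strictly from $1$ to $ca$.

By (3.3), $\tau''(x)=\tau'(x+\ell)>0$ on $(\xi-\ell,Y-\ell)$, and $\tau''=0$ outside $[\xi-\ell,Y-\ell]$. Let $g(x)=e^{-x}u(x)\tau''(x)$ on the open interval, and let $g=0$ elsewhere. Then, almost everywhere,
$$(e^{-x}u\tau')'=g-ce^{-x}v\tau' .$$
The term $ce^{-x}v\tau'$ is the derivative of $cG(\tau(x))$ for $x<\xi$, and it equals $g(x-\ell)$ for $\xi<x<Y$. Integration gives
$$e^{-x}u(x)\tau'(x)=1-cG(\min\{\tau(x),1\})+\int_{x-\ell}^xg\qquad(0\le x\le Y).\tag{3.6}$$

Suppose that $u$ has a first zero $x<Y$. If $x<\xi$, the right side of (3.6) is at least $1-cG(\tau(x))>K\ge0$. If $x\ge\xi$, it equals $K$ plus a positive integral. Both cases are impossible, so $u>0$ on $[0,Y)$. At $x=Y$ the integral vanishes, and (3.4) and (3.5) give $u(Y)=ca$.

On $[0,\xi]$ we have $u(x)=c-(c-1)e^x$, which is strictly decreasing. At a first point $x\in[\xi,Y)$ with $u(x)\ge cv(x)$, the function $u$ would be decreasing on $[0,x]$. That would give $u(x)\le u(x-\ell)<cv(x)$, a contradiction. The claim follows.

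Now define a scheme by
$$(s(q),T(q))=\begin{cases}(\tau'(x),\tau(x)),&q=1-u(x),\ 0<x<Y,\\ (\Lambda,\infty),&1-ca\le q<1-a.\end{cases}$$
Off the points $1$ and $\Lambda$, its offline cost has derivative $f'(t)=a+|\{q:s(q)>t\}|$. This equals $1$ for $t<1$. For $t=\tau(x)\in(1,\Lambda)$, the condition $s(q)>t$ is equivalent to $q>1-u(x-\ell)$. In both cases $f'(\tau(x))=v(x)$. Adding rental and buying costs, we obtain for $x\le Y$
$$C(\tau(x))=\int_0^xu\tau'+\int_0^x(-u')\tau'=c\int_0^xv\tau'=cf(\tau(x)).$$
For $t>\Lambda$ we have $C'=ca$ and $f'=a$. Hence $C=cf$ everywhere. Lemma 2.1 with $\eta\to0$, together with (i), shows that both infima equal $c$.

(iii) *The remaining values.* Hu and Xu [7, Theorem 3.1] proved that $R(I)\le\frac e{e-1+a}$ for additive instances. For fixed $w_i$, formula (2.1) shows that $R(I)$ is continuous in the $s_i$, so their bound also covers equal break-even times. For $\Lambda=1$ we have $z(y)=1-y$ and $E=e$, so the two bounds coincide. Finally, take an instance with $R(I)$ close to $c$, replace each $s_i$ by $s_i^{\,\sigma}$, and decrease $\sigma$ from $1$ to $0$. By continuity, all intermediate values are attained. $\square$

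**Corollary 3.2.** *Every additive instance satisfies*
$$\frac{e+\ln(s_k/s_1)}{e+\ln(s_k/s_1)-1+r_k/r_0}\le R(I)\le\frac e{e-1+r_k/r_0}.$$

*Proof.* Take $\Lambda=s_k/s_1$. For $y\ge0$ we have $z'\le-\max\{z,1/\Lambda\}$. Hence $z(y)\le e^{-y}$ on $[0,\ln\Lambda]$, and $z(y)\le(1+\ln\Lambda-y)/\Lambda$ afterwards. This gives $E\le2+\ln\Lambda+(e-2)$, and the right side of (3.2) is decreasing in $E$. $\square$

Thus the algorithm of Hu and Xu is close to optimal whenever the break-even times are close together, however many slopes there are.

**Corollary 3.3.** *For every $\Lambda\ge1$ we have $c(0,\Lambda)>e^{1/e}$. Hence $R(I)>e^{1/e}$ for every additive instance with $r_k=0$.*

*Proof.* Apply (2.2) and (2.3), with $\beta=1/e$, to the identity $C=cf$ for the scheme above. This gives
$$c\int_0^1s^{1-\beta}\,dq=\int_0^1s^{1-\beta}\psi_\beta(T/s)\,dq .$$
We have $\psi_\beta(T/s)\ge e^{1/e}$. The inequality is strict for small $q$, because $T/s\to0$ as $q\to0$. $\square$

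**Example 3.4.** Take the four slopes $(b_i,r_i)=(0,11),(8,7),(20,3),(29,0)$, whose break-even times are $2,3,3$. Switch deterministically at times $1,2,3$.

| $t$ | $1$ | $2$ | $3$ |
|---|---|---|---|
| $C(t)$ | $19$ | $38$ | $50$ |
| $f(t)$ | $11$ | $22$ | $29$ |

The function $\frac{19}{11}f-C$ is concave between switches, jumps only downwards, and is nondecreasing after the last switch. By the table it is nonnegative. The ratio is therefore $19/11$, which is less than the value $64/37$ given by the formula of [5] for $k=3$. Changing $b_3$ to $29.05$ makes the break-even times distinct and leaves the ratio at $19/11$.

## 4. Asymptotic behaviour of the competitive ratio

In this section we first let the spread grow, and then the number of slopes. We keep the notation of Section 3, and put $L=Y-\xi$ and $\bar z=\min(z,1)$. By (3.1) and (3.5),
$$\bar z(L)=1/\Lambda,\qquad \bar z(y)>0\ \text{ and }\ \bar z'(y)=-\bar z(y-\ell)\quad(0<y\le L+\ell).\tag{4.1}$$

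**Theorem 4.1.** *As $\Lambda\to\infty$,*
$$c(0,\Lambda)=e^{1/e}\Big(1+\frac{\pi^2}{2e\ln^2\Lambda}+O(\ln^{-3}\Lambda)\Big).$$

*Proof.* By Corollary 3.3 and Theorem 3.1, $1/e<\ell<1/2$. The function $\alpha e^{-\alpha\cot\alpha}/\sin\alpha$ has limits $1/e$ and $\pi/2$ at the ends of $(0,\pi/2)$. Choose $\alpha$ in this interval at which it equals $\ell$, and put
$$\omega=\alpha/\ell,\qquad\nu=\omega\cot\alpha,\qquad\lambda=\nu+i\omega .$$
Then $\lambda=e^{\lambda\ell}$.

(i) *The limit of $\ell$.* Integrating (4.1) over $[y,y+\ell/2]$ gives
$$\bar z(y)\ge\tfrac\ell2\,\bar z(y-\ell/2)\qquad(0\le y\le L).\tag{4.2}$$
Hence $\ln\Lambda=O(L+1)$, and so $L\to\infty$. Next,
$$\bar z(y)-\lambda\int_0^\ell e^{-\lambda x}\bar z(y-x)\,dx=e^{-\lambda(y+\ell)}\qquad(0\le y\le L+\ell).\tag{4.3}$$
Indeed, this holds at $y=0$, and by (4.1) the left side multiplied by $e^{\lambda y}$ has derivative zero. The imaginary part of (4.3) reads
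$$\int_0^\ell e^{\nu(\ell-x)}\sin(\omega(\ell-x))\,\bar z(y-x)\,dx=e^{-\nu(y+\ell)}\sin(\omega(y+\ell)).$$
The left side is positive throughout $[0,L+\ell]$, and $\omega\ell<\pi/2$. Therefore $\omega(L+2\ell)<\pi$. It follows that $\omega\to0$ and $\alpha\to0$. Taylor expansion gives
$$\ell=\frac1e\Big(1+\frac{\alpha^2}2+O(\alpha^4)\Big),\qquad\nu\to e.\tag{4.4}$$

(ii) *The shape of $z$.* Put $\varphi(y)=e^{\nu y}\bar z(y)$. Divide (4.3) by $\lambda$, take imaginary parts, and use $|\lambda|=e^{\nu\ell}$. We obtain
$$\varphi(y)=\frac{\sin(\omega(y+2\ell))}\omega+\int_0^\ell\kappa(x)\varphi(y-x)\,dx,\qquad\kappa(x)=\frac{|\lambda|^2\sin(\omega x)}\omega\ge0 .$$
The kernel has mass $\int_0^\ell\kappa=1/(1+\cos\alpha)=\frac12+O(\omega^2)$.

The function $\sin(\omega y)/\omega$ is $1$-Lipschitz and bounded by $1/\omega$. So the remainder $\rho(y)=\varphi(y)-2\sin(\omega y)/\omega$ is $O(1)$ on $[-\ell,0]$, and on $[0,L+\ell]$ it satisfies $\rho(y)=\int_0^\ell\kappa(x)\rho(y-x)\,dx+O(1)$. For large $\Lambda$ this yields $\sup|\rho|\le\frac23\sup|\rho|+O(1)$. Consequently
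$$\varphi(y)=\frac{2\sin(\omega y)}\omega+O(1)\qquad\text{uniformly for }0\le y\le L+\ell.\tag{4.5}$$

(iii) *The value of $L$.* We claim that $\pi/\omega-L=O(1)$. Otherwise it tends to infinity along a sequence of values of $\Lambda$. Along this sequence,
$$\frac{\sin(\omega L)}{\omega}\ge\frac2\pi\min\Big(L,\frac\pi\omega-L\Big)\to\infty .$$
By (4.5), uniformly for $0\le x\le\ell$,
$$\tau(\xi-x)=\bar z(L+x)/\bar z(L)=e^{-ex}+o(1).$$
Since $\tau(x)=x$ on $[0,\xi-\ell]$, we get $\xi-\ell\to1/e$ and $\xi\to2/e$. Thus $S(t)$ tends to $e^{-t}$ on $(0,1/e)$ and to $e^{-2/e}t^{-1/e}$ on $(1/e,1)$. Hence
$$G(1)\to1-e^{-1/e}+e^{-2/e}\int_{1/e}^1t^{-1/e}\,dt=0.662\ldots$$
But $a=0$, so (3.4) and (3.5) give $G(1)=1/c\to e^{-1/e}=0.692\ldots$. This contradiction proves the claim.

Now (4.5) gives $\varphi(L)=O(1)$. It also gives $\varphi(L-A)\ge1$ for a sufficiently large constant $A$, so by (4.2) $\varphi(L)$ is bounded away from zero. Therefore
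$$\ln\Lambda=\nu L-\ln\varphi(L)=\pi\cot\alpha+O(1)=\pi/\alpha+O(1).$$
Substituting this in (4.4) and using $c=e^\ell$ completes the proof. $\square$

The constant $e^{1/e}$ persists when the last rental rate is positive but small enough compared with the spread.

**Theorem 4.2.** *For fixed $\gamma>0$,*
$$\lim_{\Lambda\to\infty}c(\Lambda^{-\gamma},\Lambda)=\begin{cases}(1-\gamma)^{-(1-\gamma)},&\gamma\le1-1/e,\\ e^{1/e},&\gamma\ge1-1/e.\end{cases}$$

*Proof.* Put $a=\Lambda^{-\gamma}$ and $\beta_0=\max(1-\gamma,1/e)$.

(i) *The lower bound.* Fix $\beta\in(\beta_0,1)$. In (2.2), take $S(t)=(1-\beta)t^{-\beta}$ for $t\le\Lambda$ and $S(t)=S(\Lambda)e^{1-t/\Lambda}$ afterwards. For $s\le\Lambda$, the function $G(T)+sS(T)$ is nondecreasing on $T\ge\Lambda$. By (2.3), it is therefore at least $\beta^{-\beta}G(s)$ for all $T$.

For any instance with parameter $a$ and spread at most $\Lambda$, put $M=\sum_iw_iG(s_i)\ge1-a$. Then
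$$R(I)\ge\frac{\beta^{-\beta}M}{M+aG(\infty)},\qquad aG(\infty)\le2\Lambda^{1-\beta-\gamma}\to0 .$$
Letting $\beta\downarrow\beta_0$ gives $\liminf c\ge\beta_0^{-\beta_0}$.

(ii) *The upper bound.* Step (i) of the proof of Theorem 4.1 uses only (4.1) and $1/e<\ell<1/2$, whatever the value of $a$. Hence $\limsup\ell\le1/e$, which settles the case $\beta_0=1/e$.

Now let $\beta_0=1-\gamma>1/e$. Suppose that $\ell\to\ell_0\in(-\beta_0\ln\beta_0,\,1/e]$ along a sequence. Choose a real $\mu\in(1/\beta_0,e)$ with $(\ln\mu)/\mu<\ell_0$, and put $\varphi(y)=e^{\mu y}\bar z(y)$. Eventually $\mu<e^{\mu\ell}$. Then (4.1) shows that $\varphi(y)-\mu\int_{y-\ell}^y\varphi$ is nonincreasing on $[0,L]$, and so is at most $1$ there.

Since $\mu\ell\to\mu\ell_0<1$, we get $\sup_{[-\ell,L]}\varphi\le1/(1-\mu\ell)=O(1)$. In particular $e^{\mu L}=O(\Lambda)$. Using (3.4) with $K\le1$ and $Y\le L+1$, we obtain
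$$a\le e^{L+1}/\Lambda=O(\Lambda^{1/\mu-1})=o(\Lambda^{-\gamma}),$$
a contradiction. $\square$

**Theorem 4.3.** *Over additive instances with a pure buy option and at most $k+1$ slopes,*
$$\inf_IR(I)=e^{1/e}+\Theta(k^{-1}),\qquad\inf_IR^{\det}(I)=e^{1/e}+\Theta(k^{-2/3}).$$

*Proof.* For the upper bounds, apply Lemma 2.1 to the scheme of Theorem 3.1 and use Theorem 4.1. In the randomized case take $\ln\Lambda=n^{1/2}$ and $\eta=n^{-1/2}$. In the deterministic case take $\ln\Lambda=n^{1/3}$ and $\eta=n^{-2/3}$. Both choices use $O(n)$ slopes, and the ratios exceed $e^{1/e}$ by $O(n^{-1})$ and $O(n^{-2/3})$, respectively.

For the lower bounds, write $\beta=1/e$ and $c_*=e^{1/e}$. Consider an algorithm with ratio $c=c_*+\eta^2$, where $\eta>0$. We may assume that $\eta$ is below a small absolute constant. Drop the normalization $r_0=1$, and scale costs so that the numbers $m_i=w_is_i^{1-\beta}$ sum to $1$. Below, $A$ and $\delta$ denote positive absolute constants that may change from line to line.

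(i) *The weights $m_i$ are spread out.* Fix $x_0\in\mathbb R$, and put
$$\chi(x)=\sqrt{1+(x-x_0)^2},\qquad G(t)=t^{1-\beta}e^{-\eta\chi(\ln t)},\qquad\beta_t=\beta+\eta\chi'(\ln t).$$
Then $|\beta_t-\beta|\le\eta$ and $S=G'=(1-\beta_t)G/t$. Moreover $S'=-\big(\beta_t(1-\beta_t)+\eta\chi''(\ln t)\big)G/t^2<0$, so (2.2) applies. For $T=\theta s\in(0,\infty)$, direct substitution gives
$$\frac{G(T)+sS(T)}{G(s)}=e^{\eta\Delta}\,\psi_{\beta_T}(\theta),\qquad\Delta=\chi(\ln s)-\chi(\ln T)+\chi'(\ln T)\ln\theta .$$
For $T=0$ or $T=\infty$ the left side is infinite.

By convexity $\Delta\ge0$. Also $\psi_{\beta_T}(\theta)\ge\beta_T^{-\beta_T}\ge c_*-A\eta^2$, because $x^{-x}$ is stationary at $1/e$. When $|\ln s-x_0|\le1$ we can say more. If $\theta\in[\frac14,\frac12]$, then $\Delta\ge\delta$, since $\chi''$ is bounded away from zero on $[x_0-3,x_0+1]$. Otherwise
$$\psi_{\beta_T}(\theta)\ge\min\{\psi_{\beta_T}(\tfrac14),\psi_{\beta_T}(\tfrac12)\}\ge c_*+\delta .$$
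In all cases,
$$G(T)+sS(T)\ge G(s)\big(c_*-A\eta^2+\delta\eta\,\mathbf 1[|\ln s-x_0|\le1]\big).$$

Now integrate $C\le cf$ against $-dS$. We have $w_iG(s_i)\le m_i$ for all $i$, and $w_iG(s_i)\ge m_i/2$ when $|\ln s_i-x_0|\le1$. It follows that
$$\sum_{i:\,|\ln s_i-x_0|\le1}m_i\le A\eta .$$
This holds for every $x_0$. Applying it to the windows $[te^{2j},te^{2j+2}]$ for $j\ge0$, we obtain
$$m_i\le A\eta,\qquad f'(t+)=\sum_{s_i>t}m_is_i^{\beta-1}\le A\eta\,t^{\beta-1}.\tag{4.6}$$

(ii) *Each slope causes a loss.* Let $D=cf-C\ge0$. By (2.2) and (2.3),
$$\eta^2=\beta(1-\beta)\int_0^\infty D(t)\,t^{-\beta-1}\,dt+\sum_im_i\,\mathbb E\big[\psi_\beta(T_i/s_i)-c_*\big],\tag{4.7}$$
and all terms on the right are nonnegative.

Put $x_i=\delta_0m_i/\eta$. By (4.6) and $w_is_i=m_is_i^\beta$, we can fix an absolute constant $\delta_0>0$ so small that $x_i\le\frac1{16}$ and
$$c\,\big[f(s_i(\theta+x_i))-f(s_i(\theta-2x_i))\big]\le\tfrac14w_is_i\qquad\text{for all }\theta\in[\tfrac14,\tfrac12].\tag{4.8}$$
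Call $i$ *concentrated* if $\Pr[\,|T_i/s_i-\theta_i|<x_i\,]\ge\frac12$ for some $\theta_i\in[\frac14,\frac12]$. For such $i$, fix $\theta_i$ and let $J_i=[s_i(\theta_i-2x_i),\,s_i(\theta_i-x_i)]$.

Fix $t$, and let $P$ be the set of concentrated indices with $t\in J_i$. If $P$ is nonempty, choose $j\in P$ to maximize $t'=s_j(\theta_j+x_j)$. Each $i\in P$ has $\Pr[t<T_i\le t']\ge\frac12$. So, by (4.8),
$$D(t)\ge C(t')-C(t)-c\,(f(t')-f(t))\ge\frac12\sum_{i\in P}w_is_i-\frac14w_js_j\ge\frac14\sum_{i\in P}w_is_i .$$
Since $w_is_i\int_{J_i}t^{-\beta-1}\,dt\ge m_ix_i$, the integral term of (4.7) is at least $\delta\sum m_ix_i$, summed over the concentrated indices.

If $i$ is not concentrated, then $|T_i/s_i-\beta|\ge x_i$ with probability at least $\frac12$. By the formula for $\psi_\beta'$, its term in the sum in (4.7) is at least $\delta m_ix_i^2$. Combining the two cases and using $\sum_i m_i=1$, we get
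$$\eta^2\ge\delta\sum_im_ix_i^2\ge\frac{\delta}{\eta^2}\sum_im_i^3\ge\frac{\delta}{\eta^2k^2}.$$
Hence $\eta^2=\Omega(1/k)$.

For a deterministic algorithm, an index that is not concentrated has $T_i/s_i\notin[\frac14,\frac12]$, so its term is at least $\delta m_i$. Therefore
$$\eta^2\ge\delta\sum_im_ix_i\ge\frac\delta\eta\sum_im_i^2\ge\frac\delta{\eta k},$$
and $\eta^2=\Omega(k^{-2/3})$. $\square$

## 5. Conclusion

For additive instances with $r_k/r_0=a$ and spread at most $\Lambda$, the optimal randomized ratios fill an interval. Its upper end is the bound of Hu and Xu, and its lower end is the solution of (3.2). One distribution of the stopping time proves the lower bound for all these instances at once. With a pure buy option and no restriction on the spread or the number of slopes, the optimal randomized ratios form exactly the interval $\big(e^{1/e},\frac e{e-1}\big]$, and the optimal deterministic ratios have the same infimum. We have not determined the constants in Theorem 4.3, or the exact infima for a fixed $k\ge2$.
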